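# Probabilities of Causation: A Short Proof of the Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the bounds of Tian and Pearl (2000) on the probabilities that one event was a necessary cause of another, a sufficient cause, or both. We describe a causal model by recording, in each of the four observed cells, the mass of individuals whose outcome depends on the treatment. These four masses can be chosen freely within their cells, and experimental data fix exactly two differences between them. The bounds and their sharpness follow together, without linear programming, Fréchet inequalities, or the coupling of given marginals. The results under exogeneity and monotonicity follow by substitution.

## 1 Introduction

A patient takes a drug and dies. Whether the drug is to blame depends on what would have happened without it, which no study records. [Pearl, 1999] formalized such questions through three counterfactual probabilities: of necessity (PN), of sufficiency (PS), and of both (PNS). The main result of [Tian and Pearl, 2000], their Eqs. (15)–(18), gives sharp bounds on all three from combined experimental and nonexperimental data, with no assumption on the mechanism. They obtained it from a linear program in eight variables, by computer enumeration of the vertices of the dual.

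Several analytic arguments have appeared since. [Li and Pearl, 2019] prove validity by manipulating inequalities. [Shu and Li, 2026] prove sharpness for multi-valued variables, a harder problem, using network flows. The simplest earlier proof of both validity and sharpness that we know treats the naturally chosen treatment as a covariate [Dawid and Senn, 2023, Section 5]; see also [Tabri, 2026, Proposition S6.1] and [Watson and Beckers, 2026]. It recovers the distribution of the unobserved potential outcome in each treatment group, determines the joint tables having the two given marginals (the Fréchet problem), and mixes the tables of the two groups.

The aim of this paper is to remove those three steps. We start from the observed population and mark the individuals whose outcome would change under the other treatment. *Every* marking defines a causal model, so there are no marginals to recover or to match. Each arm of the experiment then gives one equation in two unknowns, and the bounds are read off these equations.

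Several ingredients are borrowed. Encoding responses in background variables goes back to [Balke and Pearl, 1994]. Keeping the observed distribution fixed and varying only what is unobserved is the method of [Manski, 1990]; see also [Richardson et al., 2011]. The reduced program of [Shu and Li, 2026] also subdivides the observed cells. Our Eq. (4) is the familiar identity "average effect equals benefit minus harm," applied within each treatment group. Its right-hand sides appear in [Dawid and Senn, 2023, Section 5.5], whose slack variable is our total marked mass. What we contribute is the use of the four marked masses as coordinates, in which this identity is the only constraint left to solve.

Section 2 gives the definitions. Sections 3.1 and 3.2 contain the whole proof of the main result. Sections 3.3–3.5 deduce Theorems 1–5 of [Tian and Pearl, 2000], and Section 4 gives an example.

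## 2 Probabilities of Causation: Definitions

Let $X$ and $Y$ be binary variables in a structural causal model. We write $x,x',y,y'$ for the events $X=1$, $X=0$, $Y=1$, $Y=0$. The variables $Y_x$ and $Y_{x'}$ are the values of $Y$ when the equation for $X$ is replaced by the constant 1 or 0, respectively. We abbreviate $Y_x=1$ to $y_x$ and $Y_x=0$ to $y'_x$, and likewise for $x'$. The only general property of causal models we use is *consistency*:

$$Y=Y_x \text{ on the event } x,\qquad Y=Y_{x'} \text{ on the event } x'. \tag{1}$$

**Definition 1** (*Probabilities of causation* [Pearl, 1999])

$$PN = P(y'_{x'}\mid x,y),\qquad PS = P(y_x\mid x',y'),\qquad PNS = P(y_x,y'_{x'}).$$

Statements about PN presuppose $P(x,y)>0$, and statements about PS presuppose $P(x',y')>0$. The main result needs no other positivity assumption.

**Definition 2** (*Compatibility and sharpness*)
*The data consist of a joint distribution $P_{XY}$ of $X$ and $Y$ (nonexperimental) and the causal effects $P(y_x)$ and $P(y_{x'})$ (experimental). A model fits the data if it reproduces them, and the data are compatible if some model fits them. Bounds on a quantity are sharp if, for all compatible data, its values over the fitting models are exactly the numbers within the bounds.*

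Sharpness in this sense includes validity, attainment of both endpoints, and attainment of every value between them.

## 3 Bounds and Identification

### 3.1 Formulation in terms of responders

Call an individual a *responder* if $Y_x\neq Y_{x'}$, and denote this event by $r$. The *responder masses* of a model are

$$a=P(r,x,y),\quad b=P(r,x,y'),\quad c=P(r,x',y'),\quad d=P(r,x',y).$$

Each is at most the mass of its cell:

$$\begin{aligned}0&\le a\le P(x,y), &\qquad 0&\le b\le P(x,y'),\\ 0&\le c\le P(x',y'), & 0&\le d\le P(x',y).\end{aligned} \tag{2}$$

**Lemma 1** *(i) In every causal model,*

$$PN=\frac{a}{P(x,y)},\qquad PS=\frac{c}{P(x',y')},\qquad PNS=a+c, \tag{3}$$

$$a-b=P(y)-P(y_{x'}),\qquad c-d=P(y_x)-P(y). \tag{4}$$

*(ii) For every distribution $P_{XY}$, any four numbers satisfying (2) are the responder masses of a model with that distribution.*

**Proof.** (i) By (1), a responder has $(Y_x,Y_{x'})=(1,0)$ if $X=Y$, and $(0,1)$ otherwise. A non-responder has $Y_x=Y_{x'}=Y$. This gives (3).

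Setting $X$ to 0 changes the outcome of the responders with $X=1$ and of no one else. It therefore moves mass $a$ from $y$ to $y'$ and mass $b$ from $y'$ to $y$, so $P(y_{x'})=P(y)-a+b$. Likewise, setting $X$ to 1 changes the outcome of exactly the responders with $X=0$, so $P(y_x)=P(y)+c-d$.

(ii) Draw background variables $(U_1,U_2)$ from $P_{XY}$. Let a third binary background variable $U_3$ equal 1 on portions of mass $a,b,c,d$ of the four respective cells, as (2) permits. With $\oplus$ denoting addition modulo 2, take the equations

$$X=U_1,\qquad Y=U_2\oplus\big(U_3\cdot(X\oplus U_1)\big). \tag{5}$$

Without intervention, $(X,Y)=(U_1,U_2)$. The value of $Y$ depends on the value imposed on $X$ exactly when $U_3=1$. ∎

Eq. (3) contains the relation $PNS=P(x,y)PN+P(x',y')PS$ of [Pearl, 1999].

### 3.2 Bounds without assumptions

#### 3.2.1 Given nonexperimental data only

By Lemma 1, the only restriction on the masses is (2). Hence PN and PS range over $[0,1]$, and PNS ranges over $[0,\,P(x,y)+P(x',y')]$.

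#### 3.2.2 Given both kinds of data

**Theorem 1** [Tian and Pearl, 2000, Eqs. (15)–(18)] *The following bounds are sharp:*

$$\max\left\{0,\frac{P(y)-P(y_{x'})}{P(x,y)}\right\}\le PN\le\min\left\{1,\frac{P(y'_{x'})-P(x',y')}{P(x,y)}\right\} \tag{6}$$

$$\max\left\{0,\frac{P(y_x)-P(y)}{P(x',y')}\right\}\le PS\le\min\left\{1,\frac{P(y_x)-P(x,y)}{P(x',y')}\right\} \tag{7}$$

$$\max\left\{\begin{array}{c}0\\ P(y_x)-P(y)\\ P(y)-P(y_{x'})\\ P(y_x)-P(y_{x'})\end{array}\right\}\le PNS\le\min\left\{\begin{array}{c}P(x,y)+P(x',y')\\ P(y_x)\\ P(y'_{x'})\\ P(y_x)-P(y_{x'})+P(x,y')+P(x',y)\end{array}\right\} \tag{8}$$

**Proof.** Compute from the data

$$\alpha=P(y)-P(y_{x'}),\qquad \beta=P(y_x)-P(y).$$

By (4), a model with distribution $P_{XY}$ has the prescribed causal effects if and only if $b=a-\alpha$ and $d=c-\beta$. Substitute these into (2). By Lemma 1(ii), the pairs $(a,c)$ of the fitting models are exactly the points of the rectangle

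$$\begin{aligned}\max\{0,\alpha\}&\le a\le\min\{P(x,y),\ \alpha+P(x,y')\},\\ \max\{0,\beta\}&\le c\le\min\{P(x',y'),\ \beta+P(x',y)\}.\end{aligned} \tag{9}$$

Here $\alpha+P(x,y')=P(y'_{x'})-P(x',y')$ and $\beta+P(x',y)=P(y_x)-P(x,y)$.

Now apply (3). Dividing the first line by $P(x,y)$ gives (6), and dividing the second by $P(x',y')$ gives (7). On a nonempty rectangle, $a+c$ takes exactly the values from the sum of the lower ends to the sum of the upper ends. A sum of two maxima is the maximum of the four pairwise sums, and likewise for minima. These sums are the four rows of (8). ∎

The rectangle gives two further facts. First, any value of PN allowed by (6) and any value of PS allowed by (7) occur together in one model. Second, the data are compatible exactly when (9) is nonempty, that is, when $-P(x,y')\le\alpha\le P(x,y)$ and $-P(x',y)\le\beta\le P(x',y')$. Written out, these conditions are

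$$P(x',y)\le P(y_{x'})\le 1-P(x',y'),\qquad P(x,y)\le P(y_x)\le 1-P(x,y').$$

### 3.3 Bounds under exogeneity

In this section and in Section 3.5, assume $0<P(x)<1$, and write $p=P(y\mid x)$ and $q=P(y\mid x')$.

**Definition 3** (*Exogeneity*)
*$X$ is exogenous if $P(y_x)=p$ and $P(y_{x'})=q$. It is strongly exogenous if it is independent of the pair $(Y_x,Y_{x'})$.*

By (1), strong exogeneity implies exogeneity.

**Theorem 2** [Tian and Pearl, 2000, Theorems 1 and 2] *Let $L=\max\{0,p-q\}$ and $H=\min\{p,1-q\}$. The bounds*

$$L\le PNS\le H,\qquad \frac Lp\le PN\le\frac Hp,\qquad \frac{L}{1-q}\le PS\le\frac{H}{1-q} \tag{10}$$

*are sharp under exogeneity, and remain sharp under strong exogeneity. Under the latter, $PN=PNS/p$ and $PS=PNS/(1-q)$.*

**Proof.** Exogeneity is a condition on the data alone, and it gives $\alpha=P(x)(p-q)$ and $\beta=P(x')(p-q)$. In terms of $s=a/P(x)$ and $t=c/P(x')$, the rectangle (9) becomes the square $L\le s,t\le H$, and (3) becomes

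$$PN=\frac sp,\qquad PS=\frac{t}{1-q},\qquad PNS=P(x)\,s+P(x')\,t. \tag{11}$$

Thus (10) is sharp under exogeneity.

Given $x$, the pair $(Y_x,Y_{x'})$ equals $(1,0)$, $(0,1)$, $(1,1)$ with probabilities

$$s,\qquad b/P(x)=s-(p-q),\qquad p-s.$$

Given $x'$, the corresponding probabilities are

$$t,\qquad d/P(x')=t-(p-q),\qquad q-d/P(x')=p-t.$$

So strong exogeneity holds exactly on the diagonal $s=t$ of the square. There $PNS=s=t$ still ranges over $[L,H]$, and (11) gives the remaining claims. ∎

This also settles PNS when only the causal effects are known. By (8),

$$\max\{0,P(y_x)-P(y_{x'})\}\le PNS\le\min\{P(y_x),P(y'_{x'})\}.$$

Every value in this range is attained: apply Theorem 2 with $P(x)=1/2$, $p=P(y_x)$ and $q=P(y_{x'})$.

### 3.4 Identification under monotonicity

**Definition 4** (*Monotonicity*)
*$Y$ is monotonic in $X$ if no individual has $Y_x=0$ and $Y_{x'}=1$.*

**Theorem 3** [Tian and Pearl, 2000, Theorem 3] *Under monotonicity,*

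$$PN=\frac{P(y)-P(y_{x'})}{P(x,y)},\qquad PS=\frac{P(y_x)-P(y)}{P(x',y')},\qquad PNS=P(y_x)-P(y_{x'}).$$

**Proof.** The excluded individuals are the responders with $X\ne Y$, so $b=d=0$. Then (4) gives $a=\alpha$ and $c=\beta$. Substitute into (3). ∎

Conversely, when $b=d=0$ the model (5) is monotonic once background states of probability zero are discarded. A monotonic model therefore fits the data exactly when $(\alpha,0,\beta,0)$ satisfies (2), that is, when

$$P(x',y)\le P(y_{x'})\le P(y)\le P(y_x)\le 1-P(x,y').$$

### 3.5 Identification under both assumptions

**Theorem 4** [Tian and Pearl, 2000, Theorems 4 and 5] *Under monotonicity and exogeneity, $X$ is strongly exogenous, and*

$$PNS=p-q,\qquad PN=\frac{p-q}{p},\qquad PS=\frac{p-q}{1-q}.$$

**Proof.** Since $a=\alpha$ and $c=\beta$, we have $s=t=p-q$ in the proof of Theorem 2. This point lies on the diagonal, and (11) gives the formulas. ∎

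### 3.6 Summary and comparison

Table 1 compares the proof of Theorem 1 with the proof by stratification described in Section 1.

Table 1: The steps of the two proofs.

| Task | Stratification | Responder masses |
|---|---|---|
| Use the experimental data | Solve for $P(y_{x'}\mid x)$ and $P(y_x\mid x')$ | Count changed outcomes, Eq. (4) |
| Obtain the inequalities | Solve the Fréchet problem in each group | A part of a cell is no larger than the cell, Eq. (2) |
| Attain every value | Complete two tables with prescribed marginals and mix them | Mark a part of each cell, Eq. (5) |
| Obtain PNS | Take a weighted sum of two intervals | Add two intervals |

The stratified proof is already elementary, and the two proofs necessarily reach the same intervals: the sides of (9) are the two Fréchet intervals, scaled by $P(x)$ and $P(x')$. The saving lies in the route. Responder masses leave the observed distribution unchanged whatever their values in (2), so validity and attainment become a single substitution. The proof never conditions on a treatment group, so empty groups need no separate treatment.

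## 4 Example: Legal Responsibility

In the lawsuit considered in [Tian and Pearl, 2000, Section 4], $x$ is use of a drug and $y$ is death. The nonexperimental data are

$$P(x,y)=0.001,\quad P(x,y')=0.499,\quad P(x',y)=0.014,\quad P(x',y')=0.486,$$

and the experiment gives $P(y_x)=0.016$ and $P(y_{x'})=0.014$. Thus $P(y)=0.015$, and (4) reads

$$a-b=0.001,\qquad c-d=0.001.$$

Withholding the drug from everyone lowers the death rate by 0.001. Only users who died can contribute to this drop, and their total mass is 0.001. All of them must therefore be responders, so $PN=1$.

Among non-users, $d$ may be anywhere in $[0,\,0.014]$, so $c$ ranges over $[0.001,\,0.015]$. Hence

$$\tfrac{1}{486}\le PS\le\tfrac{15}{486},\qquad 0.002\le PNS\le 0.016.$$

All the remaining uncertainty concerns one number, $d$, the mass of non-users who died and whom the drug would have saved.

## 5 Conclusion

The Tian–Pearl bounds express two facts. Responders may occupy any portion of each observed cell, and each arm of an experiment reveals the difference between two of these portions. The feasible pairs $(a,c)$ therefore form a rectangle, on which PN and PS are rescaled coordinates and PNS is the sum $a+c$. Exogeneity makes the rectangle a square after rescaling, strong exogeneity selects its diagonal, and monotonicity selects its lower corner.

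The argument depends on both variables being binary, because only then do the observed values and the single fact of being a responder determine all potential outcomes. For multi-valued variables we refer to [Shu and Li, 2026].

## References

[Balke and Pearl, 1994] A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. In *Uncertainty in Artificial Intelligence 10*, 1994. arXiv:1302.6784.

[Dawid and Senn, 2023] A. P. Dawid and S. Senn. Personalised decision-making without counterfactuals. arXiv:2301.11976, 2023.

[Li and Pearl, 2019] A. Li and J. Pearl. Unit selection based on counterfactual logic. In *Proceedings of the 28th International Joint Conference on Artificial Intelligence*, 2019.

[Manski, 1990] C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review, Papers and Proceedings*, 80:319–323, 1990.

[Pearl, 1999] J. Pearl. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese*, 121:93–149, 1999.

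[Richardson et al., 2011] T. S. Richardson, R. J. Evans, and J. M. Robins. Transparent parametrizations of models for potential outcomes. In *Bayesian Statistics 9*, pages 569–610. Oxford University Press, 2011.

[Shu and Li, 2026] X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.

[Tabri, 2026] R. V. Tabri. Sharp Fréchet–Hoeffding bounds under selectively incomplete observation. arXiv:2611.03075, 2026.

[Tian and Pearl, 2000] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. In *Uncertainty in Artificial Intelligence 16*, 2000. arXiv:1301.3898. Equation and theorem numbers refer to this version. Full version in *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

[Watson and Beckers, 2026] D. S. Watson and S. Beckers. Probabilities of causation in nondeterministic causal models. arXiv:2611.18245, 2026.
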